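# Path-Following Decomposition with Optimal Total Constraint Violation for Nonsmooth Separable Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In dual decomposition with barrier smoothing, a coordinator announces a price and a smoothness parameter, and the agents respond by solving their subproblems. If these responses are carried out, every round violates the coupling constraint and loses some objective value. We determine how small the accumulated error can be for nonsmooth objectives, in terms that do not depend on the dimension. Over $T$ rounds its minimax order is $T^{1/4}$. This order is attained by a single-loop path-following gradient method whose smoothness parameter decreases like $k^{-3/4}$. The lower bound holds for every rule, possibly randomized, for choosing prices and smoothness parameters. We also show that the least total violation with which a deterministic method can find an $\varepsilon$-solution in $T$ rounds is of order $\max\{\varepsilon^{-1}T^{-1/2},\varepsilon^{-1/3}\}$. In particular, every method with convergence rate $O(1/T)$ accumulates a violation of order at least $\sqrt T$ in the worst case.

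## 1 Introduction

Prices are a standard means of coordinating agents that share a few resources. In applications such as congestion control and demand response, the agents act on each price when it is announced. Every round of the price adjustment then has a cost, and a shortage in one round is not repaired by a surplus in another. This paper asks how small the sum of these costs can be.

The question comes from the work of Tran Dinh, Necoara and Diehl [16]; see also [15]. They smooth the dual of a nonsmooth separable problem with a self-concordant barrier of weight $t$, and alternate between decreasing $t$ and taking a gradient step. Their primal iterate is the unaveraged response of the agents. Convergence is proved when $t$ stays away from zero. Their accelerated variant keeps $t$ fixed, and its analysis rests on a bound on the constraint residual that is imposed at the first price and used at all later ones. This leaves open how small the residuals along a whole run can be while $t$ tends to zero, and whether acceleration helps or hurts.

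Most known estimates concern a single output point. Smoothing combined with a fast gradient method gives an averaged $\varepsilon$-solution in $O(1/\varepsilon)$ rounds [10, 13]. With a second regularization, the last response reaches the same accuracy at the cost of a logarithmic factor [2]. Further rates for unaveraged iterates are given in [8, 9], and limits on last-iterate gradient norms of smooth functions in [19]. Running a fast method to accuracy $T^{-1/2}$ and then keeping the price gives a total error of order $T^{1/2}$, up to a logarithm.

The best total that we can extract from published estimates is $O(T^{2/5})$. For fixed $t$, the residuals $r^k$ of the fast gradient method satisfy $\sum_k k^2\|r^k\|^2=O(t^{-2})$ [3, Theorem 2.3]. Since they are bounded, their sum is $O(t^{-2/3})$. Smoothing adds $O(tT)$, and $t=T^{-3/5}$ balances the two terms.

Violation without cancellation has been studied in online optimization [21], where the learner picks the primal point directly. Safe pricing methods [17, 18] keep all responses feasible for inequality constraints, but they assume strongly concave utilities. We know of no earlier lower bound for the question asked here.

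*Contribution.* Let $\nu$ be the barrier parameter, let $\bar c_A$ bound the local norms of the coupling matrix, let $R$ bound the norm of a Lagrange multiplier, and put $D:=\bar c_A\sqrt\nu$.

- (a) We give a path-following gradient method whose responses have total error $O(DR\,T^{1/4})$ for every $T$ (Theorem 1). It needs neither a Slater point nor Lipschitz continuity of the objective. If $R$ is unknown, only a logarithmic factor in $R$ is lost (Corollary 1).
- (b) We prove a matching lower bound for randomized methods that may choose any price and any smoothness parameter in each round (Theorem 2).
- (c) We determine, up to absolute constants, the trade-off between final accuracy, number of rounds and total violation (Corollary 2).

Splitting methods that move the center of a proximal term in every round lie outside this model. With Halpern's anchoring, their residuals are $O(1/k)$ in every round [5, 7] and sum to $O(\ln T)$. By (b), this cannot be imitated by adjusting only the price and the smoothness parameter.

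*Outline.* Section 2 states the model. Section 3 gives three estimates for the smoothed dual function. The algorithm is developed in Section 4, and the lower bounds are proved in Section 5.

*Notation and terminology.* The Euclidean norm is $\|\cdot\|$. The local norm of a barrier $F$ is $\|h\|_x:=(h^T\nabla^2F(x)h)^{1/2}$, and its Bregman distance is $B(x',x):=F(x')-F(x)-\nabla F(x)^T(x'-x)$. We use two standard properties of a $\nu$-self-concordant barrier $F$ of a set $X$ [12, Section 4.2]:
$$e^{-F/\nu}\text{ is concave},\qquad \nabla F(x)^T(x'-x)\le\nu\quad(x\in\operatorname{int}X,\ x'\in X).\tag{1}$$

## 2 Separable convex programs and the total error of a run

We consider the problem
$$\phi^*:=\max\Big\{\phi(x):=\sum_{i=1}^N\phi_i(x_i)\ \Big|\ Ax:=\sum_{i=1}^NA_ix_i=b,\ \ x\in X:=X_1\times\dots\times X_N\Big\},\tag{SepCP}$$
where $b\in\mathbb R^m$. Its Lagrangian is $\mathcal L(x,y):=\phi(x)+y^T(Ax-b)$. The following assumptions hold throughout.

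**Assumption A.1.** Each $X_i$ is compact and convex, has nonempty interior, and has a $\nu_i$-self-concordant barrier $F_i$. Each $\phi_i$ is proper, upper semicontinuous and concave, and is finite at some point of $\operatorname{int}X_i$.

**Assumption A.2.** Problem (SepCP) has a solution $x^*$ of finite value and a multiplier $y^*$ with $\|y^*\|\le R$, where $R>0$. That is, $\mathcal L(x,y^*)\le\phi^*$ for all $x\in X$.

Put $F:=\sum_iF_i$ and $\nu:=\sum_i\nu_i$. Fix $\bar c_A>0$ such that
$$\|Ah\|\le\bar c_A\|h\|_x\quad\text{for all }h\text{ and all }x\in\operatorname{int}X,\tag{2}$$
and let $D:=\bar c_A\sqrt\nu$. A valid $\bar c_A$ can be computed at the analytic center of $X$ [16, Lemma 5].

For $t>0$, the smoothed dual function is
$$g(y;t):=\max_{x\in\operatorname{int}X}\{\mathcal L(x,y)-tF(x)\}.$$
The maximizer $x(y;t)$ exists, is unique, and can be computed by the agents in parallel. We call it the *response* to $(y,t)$.

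A *method* knows $A,b,X,F,\nu,\bar c_A$ and $R$, but not $\phi$. In round $k=0,1,\dots$ it chooses a price and a positive smoothness parameter, and receives the response $x^k$ and the value $\phi(x^k)$. When it stops, it may output any point of $X$. We define
$$\operatorname{err}(x):=|\phi(x)-\phi^*|+R\|Ax-b\|,\qquad V_T:=\sum_{k<T}\|Ax^k-b\|,\qquad E_T:=\sum_{k<T}\operatorname{err}(x^k).$$
We call $V_T$ the *total violation* and $E_T$ the *total error*.

## 3 Estimates for smoothing via self-concordant barriers

For $\bar x\in\operatorname{int}X$ with $\phi(\bar x)$ finite, let
$$G(\bar x,y;t):=g(y;t)-\mathcal L(\bar x,y)+tF(\bar x)\ \ge 0 .$$
This gap vanishes exactly when $\bar x$ is the response to $(y,t)$. It is convex in $\bar x$ and convex in $y$. The first lemma collects standard facts.

**Lemma 1.**

- (a) The gradient $\nabla g(y;t)=Ax(y;t)-b$ is Lipschitz continuous in $y$ with constant $\bar c_A^2/t$.
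- (b) $G(\bar x,y;t)\ge tB(\bar x,x(y;t))$.
- (c) $\|Ax-b\|\le4D$ for every $x\in\operatorname{int}X$.

*Proof.* The optimality condition for $x=x(y;t)$ is
$$\mathcal L(x',y)\le\mathcal L(x,y)+t\nabla F(x)^T(x'-x)\qquad(x'\in X).$$
Taking $x'=\bar x$ gives (b).

Now take $x'=x(y';t)$ and add the same inequality with the roles exchanged. By (2),
$$(y-y')^TA(x-x')\ge t\,(\nabla F(x)-\nabla F(x'))^T(x-x')\ge t\,\bar c_A^{-2}\|A(x-x')\|^2 .$$
So the subgradient $Ax(y;t)-b$ of $g(\cdot;t)$ is Lipschitz in $y$, which proves (a).

For (c), put $x_\alpha:=x+\alpha(x^*-x)$. Apply (1) to the pairs $(x_{3/4},x^*)$ and $(x_{1/4},x)$, and then use (2):
$$8\nu\ge(\nabla F(x_{3/4})-\nabla F(x_{1/4}))^T(x^*-x)\ge\tfrac12\bar c_A^{-2}\|Ax-b\|^2.\qquad\square$$

In [16], the effect of decreasing $t$ is bounded through the value of the barrier, which is unbounded. For the gap $G$ only a difference of barrier values matters, and the gap itself controls that difference.

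**Lemma 2.** If $0<t\le t'$, then
$$\sqrt{G(\bar x,y;t)}\le\sqrt{G(\bar x,y;t')}+(t'-t)\sqrt{2\nu/t}.$$

*Proof.* Let $x:=x(y;t)$, $G:=G(\bar x,y;t)$ and $\alpha:=(F(x)-F(\bar x))/\nu$. The tangent inequality at $x$ for the concave function $e^{-F/\nu}$ gives
$$e^\alpha\le1-\nabla F(x)^T(\bar x-x)/\nu=1+\alpha+B(\bar x,x)/\nu .$$
Hence either $\alpha\le0$ or $\alpha^2/2\le B(\bar x,x)/\nu$. In both cases, Lemma 1(b) yields $F(x)-F(\bar x)\le\sqrt{2\nu G/t}$.

Using $x$ as a trial point in the definition of $g(y;t')$, we get
$$G\le G(\bar x,y;t')+(t'-t)(F(x)-F(\bar x))\le G(\bar x,y;t')+(t'-t)\sqrt{2\nu/t}\,\sqrt G .$$
Solving this quadratic inequality for $\sqrt G$ proves the claim. $\square$

The next estimate uses the segment argument of [14] and [16, Lemma 1].

**Lemma 3.** With $\bar r:=A\bar x-b$, we have
$$(y^*)^T\bar r\le\phi^*-\phi(\bar x)\le y^T\bar r+2G(\bar x,y;t)+2\nu t .$$

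*Proof.* The left inequality is Assumption A.2. For the right one, let $x':=(\bar x+x^*)/2$. By (1), $F(x')\le F(\bar x)+\nu\ln2$. By concavity, $\mathcal L(x',y)\ge\frac12(\mathcal L(\bar x,y)+\phi^*)$. Using $x'$ as a trial point for $g(y;t)$ gives
$$G(\bar x,y;t)\ge\tfrac12(\phi^*-\mathcal L(\bar x,y))-\nu t\ln2 .\qquad\square$$

## 4 A path-following gradient method with short memory

### 4.1 The scheme

One step has three positive parameters: the smoothness parameter $t$, an anchoring weight $\theta$, and a memory length $s$. They determine
$$L:=\frac{\bar c_A^2}{t},\qquad\mu:=\frac{2L\theta}{s},\qquad\beta:=\Big(1+\frac1s+\frac\mu L\Big)^{-1},\qquad W:=\frac{4L}{s^2}.\tag{3}$$
The state consists of a price $y$ and an average $\bar x$ of past responses, with residual $\bar r:=A\bar x-b$. It is updated as follows:
$$\begin{cases}v:=\big(y-\tfrac{s}{2L}\bar r\big)/(1+\theta),\\ x:=x(v;t),\\ \bar x_+:=\beta\bar x+(1-\beta)x,\\ y_+:=v-d/L,\quad\text{where }d:=A(x-\bar x_+).\end{cases}\tag{4}$$

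This is a momentum step for the doubly smoothed function $g(\cdot;t)+\frac\mu2\|\cdot\|^2$ of [2]. In a fast gradient method, $s\theta$ would be of order one. We allow $s\theta\to0$, which corresponds to the slowly increasing momentum studied in [1].

We analyze (4) with the potential
$$\Psi:=\|q\|^2+W\,G(\bar x,y;t),\qquad q:=\bar r+\mu y .\tag{5}$$
Here $\bar r$ and $G$ play the roles of the aggregate subgradient and the linearization error in bundle methods [6]. Other potentials that combine a gradient norm with a gap appear in [3].

**Lemma 4.** Let $\Psi_+$ be the potential of $(\bar x_+,y_+)$, with the same parameters. Then
$$\Psi_++\frac{\|d\|^2}{s^2}\le\frac{\|q\|^2}{(1+\theta)^2}+\beta W\,G(\bar x,y;t).$$

*Proof.* We omit $t$ from the notation. Put $\hat q:=q/(1+\theta)$ and $r:=Ax-b$. From (3) and (4),
$$v-y=-\tfrac{s}{2L}\hat q,\qquad\bar r+\mu v=\hat q,\qquad d=\beta(r-\bar r).$$

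Since $G(\cdot,v)$ is convex and $G(x,v)=0$, we have $G(\bar x_+,v)\le\beta G(\bar x,v)$. The convex function $G(\bar x,\cdot)$ has gradient $r-\bar r$ at $v$, so
$$G(\bar x,v)\le G(\bar x,y)+(r-\bar r)^T(v-y).$$
The function $G(\bar x_+,\cdot)$ has an $L$-Lipschitz gradient, equal to $d$ at $v$. The step to $y_+$ therefore decreases it by at least $\|d\|^2/(2L)$. Combining these three facts and multiplying by $W$, we obtain
$$W\,G(\bar x_+,y_+)\le\beta W\,G(\bar x,y)-\frac2s\,d^T\hat q-\frac2{s^2}\|d\|^2 .\tag{6}$$

Moreover, $\bar r_+-\bar r=(1/\beta-1)d=(1/s+\mu/L)d$. Thus $q_+=\bar r_++\mu y_+=\hat q+d/s$. When $\|q_+\|^2$ is added to (6), the terms in $d^T\hat q$ cancel, and the claim follows. $\square$

### 4.2 The algorithm

**Algorithm 1.** (*Path-following gradient decomposition with short memory*)

**Initialization:** Choose a scale $\rho>0$ and an exponent $\sigma\in[\frac12,1]$. For $k\ge0$, set
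$$\theta_k:=\frac6{k+6},\qquad s_k:=\frac{1}{2\theta_k^{\sigma}},\qquad t_k:=\frac{\bar c_A\,\rho}{\sqrt\nu}\,\theta_k^{(1+\sigma)/2},$$
and define $L_k,\mu_k,\beta_k,W_k$ by (3). Put $y^0:=v^0:=0$ and $\bar x^0:=x^0:=x(0;t_0)$.

**Iteration:** For $k=1,2,\dots$:

- *Step 1:* Announce $t_k$ and $v^k:=\big(y^{k-1}-\frac{s_k}{2L_k}(A\bar x^{k-1}-b)\big)/(1+\theta_k)$.
- *Step 2:* Compute $x^k:=x(v^k;t_k)$ in parallel.
- *Step 3:* Set $\bar x^k:=\beta_k\bar x^{k-1}+(1-\beta_k)x^k$ and $d^k:=A(x^k-\bar x^k)$.
- *Step 4:* Set $y^k:=v^k-d^k/L_k$.

**End.**

Each iteration is one round, and the prices depend on the responses only through the residuals $r^k:=Ax^k-b$. The parameters satisfy
$$\mu_k=\frac{4D}{\rho}\theta_k^{(1+\sigma)/2},\qquad\nu t_k=\frac{\mu_k\rho^2}4,\qquad s_k\theta_k\le\frac12,\qquad W_ks_k\theta_k=2\mu_k .\tag{7}$$
The weight $W_k$ is proportional to $\theta_k^{(3\sigma-1)/2}$, so it is nonincreasing. Also,
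$$1\le\frac{t_{k-1}}{t_k}=\frac{\mu_{k-1}}{\mu_k}\le\frac{k+6}{k+5}\le1+\frac{\theta_k}5 .\tag{8}$$

### 4.3 Convergence analysis

Write $\bar r^k:=A\bar x^k-b$, $q^k:=\bar r^k+\mu_ky^k$, $G_k:=G(\bar x^k,y^k;t_k)$ and $\Psi_k:=\|q^k\|^2+W_kG_k$.

**Lemma 5.** Let $M\ge\rho$.

(a) Suppose that $\|y^j\|\le2M$ for all $j<k$. Then $\Psi_k\le\mu_k^2M^2$, $G_k\le\mu_kM^2/4$ and $\|v^k\|\le3M$. If $k\ge1$, then also
$$\|d^k\|^2/s_k^2\le\Psi_{k-1}-\Psi_k+\tfrac13\theta_k\mu_k^2M^2 .\tag{9}$$

(b) If in addition $M\ge R$, then $\|y^k\|\le2M$ for every $k$.

*Proof.* (a) By (7), $\mu_k/W_k\le1/4$. So the bound on $G_k$ follows from the bound on $\Psi_k$, which we prove by induction. For $k=0$, Lemma 1(c) gives $\Psi_0=\|r^0\|^2\le16D^2=\mu_0^2\rho^2$.

Let $k\ge1$, and drop the index $k$ from the parameters. With the new parameters, the old state has
$$\tilde q:=\bar r^{k-1}+\mu y^{k-1},\qquad\tilde G:=G(\bar x^{k-1},y^{k-1};t).$$
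By (8) and Lemma 2,
$$\|\tilde q\|\le\|q^{k-1}\|+\tfrac25\theta\mu M,\qquad\sqrt{\tilde G}\le\sqrt{G_{k-1}}+\tfrac\theta5\sqrt{2\nu t}.$$
We square these bounds using $(a+a')^2\le(1+\eta)(a^2+a'^2/\eta)$, with $\eta=\theta$ and $\eta=1/(4s)$ respectively. In view of (7), this gives
$$\|\tilde q\|^2\le(1+\theta)\Big(\|q^{k-1}\|^2+\tfrac4{25}\theta\mu^2M^2\Big),\qquad W\tilde G\le\Big(1+\frac1{4s}\Big)\Big(WG_{k-1}+\tfrac4{25}\theta\mu^2\rho^2\Big).$$

Since $\theta\le\min\{1,1/(2s)\}$, we have $(1+\frac1{4s})(1+\theta)\le1+\frac1s\le\frac1\beta$. Lemma 4 and $W\le W_{k-1}$ now yield
$$(1+\theta)\big(\Psi_k+\|d^k\|^2/s^2\big)\le\Psi_{k-1}+\tfrac8{25}\theta\mu^2M^2 .$$
This implies (9). By the induction hypothesis and (8), the right-hand side is at most
$$\big[(1+\theta/5)^2+\tfrac8{25}\theta\big]\mu^2M^2\le(1+\theta)\mu^2M^2,$$
which completes the induction.

Finally, $v^k=y^{k-1}-\frac\theta{1+\theta}\tilde q/\mu$ and $\|\tilde q\|\le\frac85\mu M$. Hence $\|v^k\|\le3M$.

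(b) Suppose that the bound holds for $j<k$. By Lemma 3, part (a) and (7),
$$(y^*-y^k)^T\bar r^k\le2G_k+2\nu t_k\le\mu_kM^2 .$$
Put $y':=q^k/\mu_k$. Then $\|y'\|\le M$ and $\bar r^k=\mu_k(y'-y^k)$. Therefore
$$M^2\ge(y^k-y^*)^T(y^k-y')=\tfrac12\big(\|y^k\|^2+\|y^k-y^*-y'\|^2-\|y^*\|^2-\|y'\|^2\big)\ge\tfrac12\|y^k\|^2-M^2 .$$
Thus $\|y^k\|\le2M$. $\square$

**Theorem 1.** Let $M:=\max\{R,\rho\}$ and $\Gamma:=DM/\rho$. For every $T\ge1$, Algorithm 1 satisfies
$$V_T\le300\,\Gamma\,T^{\sigma/2},\qquad E_T\le1200\,\Gamma M\,T^{\sigma/2},\qquad\operatorname{err}(\bar x^{T-1})\le240\,\Gamma M\,T^{-(1+\sigma)/2}.$$
In particular, $\rho=R$ and $\sigma=\frac12$ give $V_T\le300\,D\,T^{1/4}$ and $E_T\le1200\,DR\,T^{1/4}$.

*Proof.* Lemma 5 applies to every $k$. We split $r^k=\bar r^k+d^k$, with $d^0:=0$, and bound the two parts separately.

For the first part,
$$\|\bar r^k\|\le\|q^k\|+\mu_k\|y^k\|\le3\mu_kM\le12\,\Gamma\,\theta_k^{3/4},\qquad\sum_{k<T}\theta_k^{3/4}\le\sum_{k=1}^T(6/k)^{3/4}\le16\,T^{1/4}.\tag{10}$$

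For the second part, let $K\ge1$ and sum (9) over $K\le k<\min\{2K,T\}$. On this range $s_k\le2s_K$, $\mu_k\le\mu_K$ and $\sum\theta_k\le6$. Hence
$$\sum_k\|d^k\|^2\le4s_K^2\big(\Psi_{K-1}+2\mu_K^2M^2\big)\le16\,s_K^2\mu_K^2M^2=64\,\Gamma^2\theta_K^{1-\sigma}.\tag{11}$$
By the Cauchy–Schwarz inequality, the sum of $\|d^k\|$ over this range is at most $8\cdot6^{1/4}\,\Gamma K^{\sigma/2}\le13\,\Gamma K^{\sigma/2}$. Adding these bounds for $K=1,2,4,\dots\le T$ gives
$$\sum_{k<T}\|d^k\|\le\frac{13}{1-2^{-1/4}}\,\Gamma\,T^{\sigma/2}\le82\,\Gamma\,T^{\sigma/2}.$$
Together with (10), this yields $V_T\le274\,\Gamma\,T^{\sigma/2}$.

Since $G(x^k,v^k;t_k)=0$, Lemma 3 gives
$$\operatorname{err}(x^k)\le\big(R+\max\{R,\|v^k\|\}\big)\|r^k\|+2\nu t_k\le4M\|r^k\|+2D\rho\,\theta_k^{3/4}.\tag{12}$$
Summing and using $D\rho\le\Gamma M$ proves the bound on $E_T$.

Finally, Lemma 3 applied to $(\bar x^k,y^k)$ gives
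$$\operatorname{err}(\bar x^k)\le3M\|\bar r^k\|+\mu_kM^2\le10\mu_kM^2=40\,\Gamma M\,\theta_k^{(1+\sigma)/2},$$
and $\theta_{T-1}\le6/T$. $\square$

**Remark 1.** For $\sigma=\frac12$, estimates (10)–(12) show that the root mean square of $\operatorname{err}(x^k)$ over $K\le k<2K$ is $O(K^{-3/4})$. They also show that every single response satisfies $\operatorname{err}(x^k)=O(k^{-1/4})$.

### 4.4 Updating the scale automatically

**Corollary 1.** Start Algorithm 1 with $\sigma=\frac12$ and $\rho=\rho_0\le R$. Whenever $\|y^k\|>2\rho$, double $\rho$ and restart. Let $\Lambda:=2+\log_2(R/\rho_0)$. Then, with absolute constants,
$$V_T=O(D\,\Lambda^{3/4}T^{1/4}),\qquad E_T=O(DR\,\Lambda^{3/4}T^{1/4}).$$

*Proof.* By Lemma 5(b), a restart can occur only when $\rho<R$. So $\rho\le2R$ throughout, and there are at most $\Lambda$ runs.

Within a run of $T_j$ rounds, Lemma 5(a) applies with $M=\rho$. The bound on the violation in Theorem 1 used only that lemma and $\|y^k\|\le2M$. It therefore holds with $\Gamma=D$ for all rounds of the run except possibly the last, which adds at most $4D$ by Lemma 1(c).

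Each run thus has violation $O(DT_j^{1/4})$. By the first inequality in (12), its error is $O(DRT_j^{1/4})$. Hölder's inequality gives $\sum_jT_j^{1/4}\le\Lambda^{3/4}T^{1/4}$. $\square$

## 5 Lower bounds

We use a chain of hidden orthogonal directions, as in [4, 11], and random frames, as in [20]. Two further features are needed. The chain must stay hard for every value of $t$, so its order is imposed by the barrier itself. A method must also pay in violation for advancing quickly along the chain.

### 5.1 A family of problems

Let $X$ be the unit ball of $\mathbb R^m\times\mathbb R\times\mathbb R$, with points $x=(u,w,h)$. Take
$$N=1,\qquad F(x):=-\ln(1-\|x\|^2),\qquad Ax:=u,\qquad b:=0 .$$
Here we may use $\nu=\bar c_A=1$, and we shall have $R=1$.

It suffices to treat these values. For general $\nu\ge1$, $\bar c_A$ and $R$, replace $F,A,\phi$ by $\nu F,\ DA,\ DR\,\phi$. Then (2) and Assumption A.2 hold with the prescribed constants, and the new response to $(y,t)$ is the old response to $(y/R,\ \nu t/(DR))$. Residuals are multiplied by $D$ and errors by $DR$.

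Fix an integer $T\ge1$ and a number $0<a\le2^{-9}$. Put
$$\ell:=4T,\qquad\delta:=a/\sqrt\ell\le2^{-10},\qquad\tau:=1/(\ell a),\qquad w_j:=(\ell+j)/(4\ell).$$
For orthonormal vectors $e_1,\dots,e_{\ell-1}\in\mathbb R^m$ and a sign $\zeta\in\{-1,1\}$, define
$$p_j:=(ae_j,\,w_j,\,0)\quad(j<\ell),\qquad p_\ell:=(0,\,w_\ell,\,\zeta/2).$$
Let $P_J:=\operatorname{conv}\{p_1,\dots,p_J\}$ and $P:=P_\ell\subset\operatorname{int}X$. We use two objectives:
$$\phi^{\rm Lip}(x):=-\operatorname{dist}(x,P)-\tfrac\delta2\|x\|^2,\qquad\phi^{\rm ind}(x):=\begin{cases}0,&x\in P,\\-\infty,&x\notin P.\end{cases}$$

For $x\in X$, write its projection onto $P$ as $p=\sum_j\lambda_jp_j$. The convex weights $\lambda_j$ are unique. The *depth* of $x$ is the largest $j$ with $\lambda_j>0$.

**Lemma 6.** Both problems satisfy Assumptions A.1 and A.2 with $R=1$. If $x=(u,w,h)\in X$ and $\zeta h\le0$, then $\operatorname{err}(x)\ge\delta/2$ for $\phi^{\rm Lip}$ and $\operatorname{err}(x)\ge\delta$ for $\phi^{\rm ind}$.

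*Proof.* Assumption A.1 is clear. For $\phi^{\rm ind}$, take $x^*=p_\ell$ and $y^*=0$. For $\phi^{\rm Lip}$, the origin is a Slater point, so a multiplier exists. It satisfies $A^Ty^*=\xi+\pi x^*$ with $\|\xi\|\le1$ and $\pi\ge0$. Applying $A$ gives $y^*=A\xi$, so $\|y^*\|\le1$.

By the Cauchy–Schwarz inequality, $\|Ap\|\ge(1-\lambda_\ell)\delta$. If $\zeta h\le0$, the last coordinate gives $\|x-p\|\ge\lambda_\ell/2$.

For $\phi^{\rm ind}$, a finite error forces $x=p$ and $\lambda_\ell=0$, and then $\operatorname{err}(x)=\|Ap\|\ge\delta$. For $\phi^{\rm Lip}$, we have $\phi^*\ge\phi^{\rm Lip}(p_\ell)=-\delta/4$. Hence
$$\operatorname{err}(x)+\delta/4\ge\|x-p\|+\|Ax\|\ge\max\{\lambda_\ell/2,\ (1-\lambda_\ell)\delta\}\ge3\delta/4 .\qquad\square$$

We call a price $y$ *$J$-blind* if $|e_j^Ty|\le\gamma\|y\|$ for all $J<j<\ell$. Here $\gamma:=\tau\delta/200$ for $\phi^{\rm Lip}$, and $\gamma:=0$ for $\phi^{\rm ind}$.

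**Lemma 7.** For either objective, let $x=(u,w,h)$ be the response to an arbitrary pair $(y,t)$, and let $j^*$ be its depth.

- (a) If $j^*\le J$, then replacing $P$ by $P_J$ changes neither $x$ nor $\phi(x)$.
- (b) If $j^*<\ell$, then $h=0$, and reversing $\zeta$ changes none of $x$, $\phi(x)$ and $j^*$.
- (c) If $J\ge\ell/2$ and $y$ is $J$-blind, then $\|Ax\|\ge\tau\,(j^*-J-1)/64$.

*Proof.* Replacing $P$ by $P_J$ does not increase the objective anywhere, and leaves it unchanged at $x$ when $j^*\le J$. This proves (a).

The optimality condition for $x$ is $A^Ty=\pi x+\xi$ with $\pi>0$. For $\phi^{\rm ind}$, we have $x=p$, and $\xi$ is normal to $P$ at $p$. For $\phi^{\rm Lip}$, we have $\pi\ge\delta$, and $\xi$ is a subgradient of the distance function. Thus $\xi$ is normal to $P$ at $p$, has norm at most one, and equals $(x-p)/\|x-p\|$ when $x\ne p$. With $z:=y/\pi$, it follows in all cases that
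$$A^Tz-p\text{ is normal to }P\text{ at }p,\qquad x=(1-\kappa)p+\kappa A^Tz\ \text{ for some }\kappa\in[0,1).\tag{13}$$

If $j^*<\ell$, then (13) gives $h=0$. The reflection $h\mapsto-h$ exchanges the problems for the two signs and fixes $x$. This proves (b).

For (c), we may assume $j^*\ge J+2$. Put $z_j:=e_j^Tz$. For $\phi^{\rm Lip}$ we have $\|z\|\le1+1/\delta\le2/\delta$. So for both objectives,
$$|z_j|\le\tau/100\qquad(J<j<\ell).$$
Let $\chi_j:=e_j^T(Ap-z)=a\lambda_j-z_j$ and $\bar w:=\sum_j\lambda_jw_j\ge1/4$. Then
$$(p-A^Tz)^Tp_j=a\chi_j+\bar ww_j\quad(j<\ell),\qquad(p-A^Tz)^Tp_\ell=\lambda_\ell/4+\bar ww_\ell .$$
By (13), these numbers are smallest at every index with positive weight, and in particular at $j^*$. The number at $j^*$ is at least $\bar ww_{j^*}-a\tau/100$. Consequently,
$$\chi_j\ge\tau\Big(\frac{j^*-j}{16}-\frac1{100}\Big)\ge\frac{\tau(j^*-j)}{20}\qquad\text{for all }j<j^*.\tag{14}$$

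Since $j^*-1\ge\ell/2$, summing the squares in (14) gives
$$\|Ap-z\|\ge\frac\tau{20}\sqrt{\frac{\ell^3}{24}}\ge\frac1{100\,\delta}\ge10 .$$
On the other hand, $\kappa\|Ap-z\|=\|Ap-Ax\|\le2$. Thus $\kappa\le1/5$. For $j=J+1$, we conclude that
$$\|Ax\|\ge e_j^TAx=(1-\kappa)\chi_j+z_j\ge\frac{\tau(j^*-j)}{25}-\frac\tau{100}\ge\frac{\tau(j^*-j)}{64}.\qquad\square$$

Consider now a run of at most $T$ rounds. Put $J_0:=\ell/2$, and let $J_{k+1}$ be the larger of $J_k$ and the depth of $x^k$. We call the run *blind* if the price of round $k$ is $J_k$-blind for every $k$. We call it *complete* if some response has depth $\ell$. By Lemma 7(c), a run that is blind and complete satisfies
$$\sum_k\|Ax^k\|\ge\frac\tau{64}\sum_k(J_{k+1}-J_k-1)\ge\frac\tau{64}\Big(\frac\ell2-T\Big)=\frac1{256\,a}.\tag{15}$$

### 5.2 Optimality of the algorithm

**Theorem 2.** There is an absolute constant $c_0>0$ with the following property. Fix $\nu\ge1$, $\bar c_A>0$ and $R>0$, and consider all problems, of any dimension, that satisfy (2), A.1 and A.2 with these constants.

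- (a) For every $T$ and every randomized method performing $T$ rounds, some problem has $\mathbb E\,E_T\ge c_0\,DR\,T^{1/4}$.
- (b) Let $0<\varepsilon\le c_0T^{-1/2}$. Suppose that a randomized method uses at most $T$ rounds and, on every problem, outputs a point of expected error at most $\varepsilon DR$. Then on some problem its expected total violation is at least $c_0D/(\varepsilon\sqrt T)$.
- (c) Let $0<\varepsilon\le c_0$. Suppose that a deterministic method stops on every problem and outputs a point of error at most $\varepsilon DR$. Then on some problem its total violation is at least $c_0D\,\varepsilon^{-1/3}$, however many rounds it uses.

In (a) and (b), the objective can be taken finite and $2DR$-Lipschitz on $X$.

*Proof.* We normalize $\nu=\bar c_A=R=1$. For (a) and (b) we use $\phi^{\rm Lip}$, with a uniformly random orthonormal family $(e_j)$ and an independent uniform sign $\zeta$. It suffices to prove the bounds on average over this choice.

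*Runs are blind with probability at least $3/4$.* Fix a nondecreasing integer sequence $\ell/2=I_0\le I_1\le\dots\le I_T\le\ell$. Simulate the method, answering round $k$ with $P_{I_{k+1}}$ in place of $P$. The price $y$ of round $k$ then depends only on the random seed, on $\zeta$, and on the vectors $e_i$ with $i\le I_k$.

Given these, each $e_j$ with $j>I_k$ is uniform on the unit sphere of a subspace of dimension at least $m-\ell$. By Markov's inequality,
$$\Pr\big(|e_j^Ty|>\gamma\|y\|\big)\le\frac1{\gamma^2(m-\ell)} .$$
The number of choices of the sequence and of the indices $k,j$ is finite and independent of $m$. For large $m$, the probability that any of these events occurs is therefore at most $1/4$. By Lemma 7(a), the actual run coincides with the simulation for $I_k=J_k$, continued as a constant sequence if the run stops early. So the actual run is blind with probability at least $3/4$.

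*Proof of (a).* Take $a:=2^{-9}T^{-1/4}$. A blind and complete run has $E_T\ge2T^{1/4}$ by (15). In an incomplete run, every response has $h=0$ by Lemma 7(b). Lemma 6 then gives $E_T\ge T\delta/2=2^{-11}T^{1/4}$. Hence $\mathbb E\,E_T\ge2^{-12}T^{1/4}$.

*Proof of (b).* Take $a:=32\,\varepsilon\sqrt T$, which is admissible if $c_0\le2^{-14}$. Then $\delta=16\varepsilon$. By Lemma 7(b), an incomplete run is the same for both signs, and so is its output. By Lemma 6, this output has error at least $\delta/2$ for one of the two signs. Therefore
$$\varepsilon\ge\frac\delta4\,\Pr(\text{the run is incomplete}),$$
and this probability is at most $1/4$. The run is thus blind and complete with probability at least $1/2$. By (15), the expected violation is at least $1/(512a)=2^{-14}/(\varepsilon\sqrt T)$.

*Proof of (c).* We use $\phi^{\rm ind}$ with
$$\delta:=2\varepsilon,\qquad T:=\lceil\delta^{-4/3}\rceil,\qquad a:=2\delta\sqrt T\le3\delta^{1/3},\qquad m:=5T .$$
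These values are admissible if $c_0$ is small enough. We choose the vectors $e_j$ during the first $T$ rounds so that this part of the run is blind.

Fix $e_1,\dots,e_{J_0}$ arbitrarily. In round $k$, extend the vectors already fixed to a full orthonormal family, taking the new vectors orthogonal to all prices announced so far, including the current one. Answer for this family, and fix $e_j$ for all $j\le J_{k+1}$ with $j<\ell$. Once a response has depth $\ell$, fix the sign as well and keep the problem unchanged.

These answers are consistent. Any later extension is the image of the present one under an orthogonal map of $\mathbb R^m$ that fixes the prices announced so far and the vectors fixed so far. This map sends responses to responses. It also fixes $x^k$, because $x^k\in P_{J_{k+1}}$. By Lemma 7(b), the sign is irrelevant while the run is incomplete.

If the first $T$ rounds, or fewer if the method stops, form a complete run, then (15) gives a violation of at least $\delta^{-1/3}/768$. Otherwise the method cannot have stopped, since by Lemma 6 its output would have error at least $\delta>\varepsilon$ for one sign. It has then received $T$ responses in $P_{\ell-1}$, each with $\|Ax^k\|\ge\delta$. Its violation is at least $T\delta\ge\delta^{-1/3}$. $\square$

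Theorems 1 and 2(a) show that the minimax total error is $\Theta(DR\,T^{1/4})$. To state the trade-off, consider the deterministic methods that use at most $T$ rounds and always output a point of error at most $\varepsilon DR$. Let $V^*(\varepsilon,T)$ be the infimum of their worst-case total violations.

**Corollary 2.** For $0<\varepsilon\le c_0$ and $T\ge240/\varepsilon$, we have, with absolute constants,
$$V^*(\varepsilon,T)=\Theta\Big(D\max\Big\{\frac1{\varepsilon\sqrt T},\ \frac1{\varepsilon^{1/3}}\Big\}\Big).$$

*Proof.* The lower bound follows from Theorem 2(b) and (c). When $\varepsilon>c_0T^{-1/2}$, the first term in the maximum is at most $1/c_0$, and (c) alone suffices.

For the upper bound, put $Q:=240/\varepsilon$ and apply Theorem 1 with $\rho=R$, taking the last average $\bar x^k$ as output. If $T\ge Q^{4/3}$, perform $\lceil Q^{4/3}\rceil$ rounds with $\sigma=\frac12$. The violation is then $O(DQ^{1/3})$. Otherwise, choose $\sigma\in(\frac12,1]$ with $T^{(1+\sigma)/2}=Q$. The violation is then at most $300\,DT^{\sigma/2}=300\,DQ/\sqrt T$. $\square$

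**Remark 2.** The proof of Theorem 2 uses only that the smoothing term is strictly convex and radial. The same lower bounds therefore hold on the unit ball for smoothing by the prox-function $\frac12\|x\|^2$.

## 6 Concluding remarks

For barrier-smoothed decomposition of nonsmooth problems, fast convergence and small total infeasibility are competing goals. The rate $O(1/T)$ costs a total violation of order $\sqrt T$. The least total error, of order $T^{1/4}$, is obtained at the slower rate $T^{-3/4}$. Algorithm 1 covers the whole range between these two cases through the single exponent $\sigma$.

Three questions remain open. Our lower bounds use a number $m$ of coupling constraints that grows with $T$, and we do not know the optimal dependence on $m$ when it is fixed. Theorem 2(c) is proved for deterministic methods and uses an extended-valued objective, so it does not settle the Lipschitz case with unlimited rounds. Finally, Algorithm 1 uses the global bound $\bar c_A$, and it would be useful to obtain the same guarantees with the local matrix norms of [16].
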